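# Denoising with Fredholm Kernels: Thresholds for Noise and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Que, Belkin and Wang showed that a Fredholm kernel built from infinitely many Gaussian unlabeled points estimates the kernel between clean points with reduced variance. We ask how much noise a Fredholm kernel can remove, and from how many unlabeled points, when the signal distribution is arbitrary and both constituent kernels are chosen as well as possible. We give necessary and sufficient conditions over all rotation-invariant kernels. Let the noise have variance $\sigma^2$ in each of $N$ directions, and let $\nu=N\sigma^4$ be polynomially large. Then $\nu^{\omega(1)}$ unlabeled points are necessary and sufficient, however large $\sigma$ is. For nonnegative outer kernels the threshold rises to $e^{\omega(\nu)}$. If in addition the inner kernel is linear, one also needs $\sigma=o(N^{-1/12})$, even with $e^{O(N)}$ points.

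## 1 Introduction

Kernel methods see the data only through pairwise similarities, and high-dimensional noise can destroy these similarities even when it is small in every direction. If two unit vectors receive independent noise of variance $\sigma^2$ in $N$ extra coordinates, their inner product acquires an error of variance $\nu=N\sigma^4$. The error overwhelms the signal once $\sigma\gg N^{-1/4}$.

The Fredholm kernel of [11] counters this by averaging an "inner" kernel over unlabeled points, with weights given by an "outer" kernel. The analysis in [11] proves a reduction in variance for Gaussian data whose distribution is known exactly. With a finite sample there is an apparent circularity, since the weights are computed from the same similarities that the noise has destroyed.

In this paper we determine when this circularity can be overcome. Our contributions are the following.

(1) We find the number of unlabeled points at which some Fredholm kernel recovers the clean inner product. The lower bound assumes no smoothness, boundedness or integrability of either kernel.

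(2) We construct a signed outer kernel that attains this threshold. Its population Fredholm kernel does not depend on the noise at all.

(3) We show that nonnegative outer kernels need exponentially more data, and that with a linear inner kernel they fail from the noise level $N^{-1/12}$ on. The Gaussian outer kernel of [11] attains both limits.

**Related work.** Learning rates for Fredholm regression appear in [14], without an analysis of high-dimensional noise. The effect of such noise on kernel matrices was studied in [3, 4]. The closest recovery guarantees we know are [8], for doubly stochastic normalization with $\sigma\lesssim N^{-1/4}/\sqrt{\log N}$, and [12], for local averaging when $\sigma\sqrt N$ is at most of the order of the reach of the data manifold. Their noise models differ from ours, but for a fixed signal geometry both lie in the regime $\nu\to0$. Our results concern $\nu\to\infty$ and come with matching lower bounds for whole classes of weights. Methods that begin with a spectral projection, such as [6], lie outside these classes, and we compare with this approach in Section 4.1.

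Kernel density estimates with exponentially many samples are analyzed in [2]. Behind our noise ceiling is the "Einstein from noise" effect, in which noise selected by correlation with a template reproduces the template [1, 15]. Moment matching is a standard tool for lower bounds [9]. Signed weights and logarithmic rates are familiar from Gaussian deconvolution [5, 13], and Gauss–Laguerre weights from approximation theory [10].

## 2 Fredholm Kernels

Let $S=(u_1,\dots,u_n)$ be unlabeled points in $\mathbb R^D$. For an outer kernel $k$ and a positive semi-definite inner kernel $k_{\mathcal H}$, put

$$T_S(x)=\sum_i k(x,u_i),\qquad Q_S(x,z)=\sum_{i,j}k(x,u_i)\,k_{\mathcal H}(u_i,u_j)\,k(z,u_j).$$

The normalized Fredholm kernel of [11] is

$$\hat k_S(x,z)=\frac{Q_S(x,z)}{T_S(x)\,T_S(z)}.$$

We write $w_i(x)=k(x,u_i)/T_S(x)$. If $k_{\mathcal H}(u,v)=\langle\phi(u),\phi(v)\rangle$, then

$$\hat k_S(x,z)=\langle \hat M(x),\hat M(z)\rangle,\qquad \hat M(x)=\sum_iw_i(x)\phi(u_i).$$

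The population version of $\hat M$ is $M(x)=\mathbb E_u[k(x,u)\phi(u)]/\mathbb E_u k(x,u)$. The inner kernel is *linear* if $\phi(u)=u$.

We consider all pairs of Borel kernels that are invariant under applying the same orthogonal transformation to both arguments. Thus $k(x,u)$ is an arbitrary real function of $|x|$, $|u|$ and $\langle x,u\rangle$. Invariance expresses that the noise directions are unknown, and it holds for every instance used in [11].

**Note.** Our sums run over the unlabeled points only, so $x$ and $z$ are not their own neighbors. This is the usual precaution under high-dimensional noise [4].

## 3 The Noise Assumption and Kernel Recovery

**Problem setup.** We keep the orthogonal Gaussian noise of [11, Section 4.2] and drop the assumption of a Gaussian signal. Fix $d\ge4$ and let $D=d+N$. A data point is

$$x=(\bar x,\sigma g_x),\qquad \bar x\sim\mu,\quad g_x\sim\mathcal N(0,I_N)\ \text{independently},$$

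where $\mu$ is any probability measure on the unit sphere of $\mathbb R^d$. Section 4.3 treats the unit ball. The points $x,z,u_1,\dots,u_n$ are independent.

Limits are taken as $N\to\infty$, with $\sigma$ and $n$ depending on $N$. We assume throughout that

$$\nu=N\sigma^4\ge N^{\alpha}\quad\text{for some fixed }\alpha>0 .$$

In particular, $N$, $\sigma$ and $1/\sigma$ are all bounded by fixed powers of $\nu$. The kernels may depend on $N,\sigma,n$, but not on $\mu$.

**Definition 1.** *A sequence of pairs $(k,k_{\mathcal H})$ **denoises** if, for every $\varepsilon>0$,*

$$\sup_\mu\ \mathbb P\big(|\hat k_S(x,z)-\langle\bar x,\bar z\rangle|>\varepsilon\big)\to0 .$$

*A vanishing denominator counts as an infinite error.*

As in [11, Section 4.2], the goal is recovery of the clean kernel, and our lower bounds make no claim about classification error. We work with the normalized kernel because the unnormalized one, $Q_S/n^2$, never meets this goal (Appendix A.1).

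## 4 Theoretical Results for Fredholm Kernels

Table 1 summarizes the results. Proofs are in the appendix.

| Outer kernel | Linear inner kernel | Any inner kernel |
|---|---|---|
| Arbitrary | $\log n/\log\nu\to\infty$ | $\log n/\log\nu\to\infty$ |
| Nonnegative | $\log n/\nu\to\infty$ and $N\sigma^{12}\to0$ | $\log n/\nu\to\infty$ |

Table 1: Necessary and sufficient conditions for a denoising pair to exist. The second row assumes $\log n=O(N)$.

### 4.1 Arbitrary outer kernels

**Theorem 2.** *A denoising pair exists if and only if $\log n/\log\nu\to\infty$. In that case the inner kernel can be taken to be linear.*

For the construction, let $L_m^{(N/2)}$ be the generalized Laguerre polynomial, and set

$$q_m(u)=L_m^{(N/2)}\!\left(\frac{|u|^2-1}{2\sigma^2}\right),\qquad k(x,u)=(2+\langle x,u\rangle)^m\,q_m(u).\tag{1}$$

**Proposition 3.** *For every polynomial $f$ of degree at most $2m+1$, we have $\mathbb E[q_m(u)f(u)\mid\bar u]=f(\bar u,0)$. Hence, for the outer kernel (1) and the linear inner kernel,*

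$$M(x)=\left(\frac{\int(2+\langle\bar x,\bar u\rangle)^m\,\bar u\,d\mu(\bar u)}{\int(2+\langle\bar x,\bar u\rangle)^m\,d\mu(\bar u)},\ 0\right).$$

The variance due to noise, which the kernels of [11] reduce, is therefore exactly zero for this kernel, for every $\mu$ and $\sigma$. The remaining bias vanishes as $m\to\infty$.

Our proof also shows that $|\hat M(x)-(\bar x,0)|\to0$ in probability. So, for a fixed number of labels and a fixed regularization parameter, the Fredholm least squares predictor approaches the linear one computed from clean data.

The lower bound rests on the fact that $Q_S$ is quadratic in the sample. Accuracy on samples that contain the signals of $x$ and $z$ can then be extrapolated to a sample that knows nothing about them.

**Lemma 4.** *Let $\mu_0,\mu_1$ be signal laws not depending on $N$, and fix $\bar x,\bar z$ to be atoms of $\mu_1$. Given $x,z$, let $(u_i^0,u_i^1)_{i\le n}$ be i.i.d. pairs, where $u_i^j$ has the law of a data point with signal law $\mu_j$. Write $S^j=(u_i^j)_i$. Draw independent uniform colors $c_i\in\{1,2,3\}$, and for $\omega\in\{0,1\}^3$ define the hybrid sample $S_\omega=(u_i^{\omega_{c_i}})_i$. If the pair denoises then, whenever $\hat k_{S^0}(x,z)$ is defined,*

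$$|\hat k_{S^0}(x,z)-\langle\bar x,\bar z\rangle|\le o_P(1)\,\max_{\omega\ne0}\left|\frac{T_{S_\omega}(x)T_{S_\omega}(z)}{T_{S^0}(x)T_{S^0}(z)}\right|.$$

When $n$ is polynomial, we couple an informative sample to an uninformative one so that all these ratios equal one.

**Remark.** The superpolynomial cost belongs to the Fredholm form, as the following spectral estimator shows. By Proposition 3, $\hat C=n^{-1}\sum_iq_1(u_i)u_iu_i^T$ is unbiased for the clean second moment matrix $C$, with error $O_P(\nu^{O(1)}/\sqrt n)$. The vector $C(C+\nu^{-1}I)^{-1}x$ estimates $(\bar x,0)$ with mean squared error at most $d/\nu$. Replacing $C$ by $\hat C$ therefore gives a consistent estimator from $\nu^{O(1)}$ points.

### 4.2 Nonnegative outer kernels

The class $k\ge0$ includes Gaussian weights, softmax weights and averages over balls.

**Theorem 5.** *Suppose $\log n=O(N)$.*

*(a) A denoising pair with $k\ge0$ exists if and only if $\log n/\nu\to\infty$.*

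*(b) A denoising pair with $k\ge0$ and linear inner kernel exists if and only if $\log n/\nu\to\infty$ and $N\sigma^{12}\to0$. In that case a Gaussian outer kernel of suitable width denoises.*

For example, at $\sigma=N^{-1/8}$ signed weights succeed with $N^{\log\log N}$ points, while nonnegative weights fail with $e^{C\sqrt N}$ points for every $C$.

The quantity $N\sigma^{12}$ can be read off from the variance formula for Gaussian weights and Gaussian data in [11, supplementary Lemma 7]. Part (b) shows that no other nonnegative weights avoid it.

Both lower bounds have the same cause: successful nonnegative weights must select points whose noise is unusually well aligned with the noise of the query. Write $g_i=g_{u_i}$ and

$$\theta_x=g_x/|g_x|,\qquad \gamma_i=\langle g_i,\theta_x\rangle,\qquad \tau=\sigma^2|g_x|=(1+o_P(1))\sqrt\nu .$$

Then $\langle x,u_i\rangle=\langle\bar x,\bar u_i\rangle+\tau\gamma_i$, and the $\gamma_i$ are standard normal.

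**Lemma 6.** *Suppose that $\log n=O(N)$, that $k\ge0$, and that the pair denoises. Let $\mu$ be uniform on $a=e_1$ and $a'=(e_1+\sqrt3e_2)/2$. Then for every fixed $\beta>0$,*

$$\sum_iw_i(x)\,(\beta-\gamma_i/\tau)_+\to0\quad\text{in probability.}$$

Points with $\gamma_i\gg\sqrt\nu$ exist only if $\log n\gg\nu$. Averaging them copies part of the noise of $x$ into $\hat M(x)$, which produces the ceiling in (b).

**Remark.** The two lower bounds on $n$ use only that the target takes distinct values at the inner products $-\frac12,\frac12,1$. They therefore hold for a Gaussian target kernel as well.

### 4.3 Signals of varying norm

The kernel (1) uses the unit norm of the signal to read off the size of the noise. Below the noise level $N^{-1/12}$ this is unnecessary.

**Theorem 7.** *Suppose $N\sigma^{12}\to0$. Then Theorems 2 and 5 remain true when $\mu$ ranges over all probability measures on the unit ball of $\mathbb R^d$.*

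Here the signed kernel is a Taylor polynomial of the Gaussian kernel in its inverse width. We leave open the signed case on the ball at larger noise, and the optimal dependence of $n$ on a fixed accuracy.

## A Proofs

"With high probability" means with probability tending to one. Constants do not depend on $N$, which is taken sufficiently large.

### A.1 Proof for Lemma 4

Given $x,z$, the hybrid $S_\omega$ is an i.i.d. sample with signal law $(1-|\omega|/3)\mu_0+(|\omega|/3)\mu_1$, where $|\omega|$ is the number of ones in $\omega$. For $\omega\ne0$ this law gives fixed positive mass to $\bar x$ and $\bar z$. Definition 1 therefore implies that $\hat k_{S_\omega}(x,z)\to\langle\bar x,\bar z\rangle$ in probability.

Now consider

$$E_\omega=Q_{S_\omega}(x,z)-\langle\bar x,\bar z\rangle\, T_{S_\omega}(x)T_{S_\omega}(z).$$

This is a sum over $(i,j)$ of terms that each depend on at most two coordinates of $\omega$. Hence $\sum_\omega(-1)^{|\omega|}E_\omega=0$, and $|E_0|\le\sum_{\omega\ne0}|E_\omega|$. Dividing by $|T_{S^0}(x)T_{S^0}(z)|$ proves the lemma. $\square$

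If the unnormalized kernel satisfied Definition 1, the same identity with $n$ in place of each $T$ would give $Q_{S^0}/n^2\to\langle\bar x,\bar z\rangle$. Take $\mu_0=\delta_{e_2}$, $\mu_1$ uniform on $\pm e_1$, $\bar x=e_1$ and $\bar z=\pm e_1$. Then $Q_{S^0}$ does not depend on the sign, a contradiction.

### A.2 Necessity in Theorem 2

Suppose a pair denoises and $n\le\nu^r$ along a subsequence, for a fixed integer $r\ge1$. Put $J=2r+1$.

*Matching moments.* Let

$$\bar x=\frac{e_1+e_4}{\sqrt2},\qquad \bar z=\frac{e_2\pm e_4}{\sqrt2},\qquad \pi(\bar u)=(\langle\bar x,\bar u\rangle,\langle\bar z,\bar u\rangle).$$

On the unit sphere of $\mathrm{span}(e_1,e_2,e_3)$, the map $\pi$ does not depend on the sign, and its image is a disc. Let $\mu_0$ be uniform on $J^2$ points of this sphere whose images form a $J\times J$ product grid.

Fix the sign. Lagrange interpolation gives a signed measure $\zeta$ on these points such that

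$$\int f\circ\pi\,d\zeta=f(\pi(\bar x))+f(\pi(\bar z))$$

for every polynomial $f$ of degree less than $J$. For a small fixed $\eta>0$,

$$\mu_1=\mu_0+\eta(\delta_{\bar x}+\delta_{\bar z}-\zeta)$$

is a probability measure with atoms at $\bar x$ and $\bar z$. The moments of $\pi$ of order less than $J$ agree under $\mu_0$ and $\mu_1$.

*Coupling the weights.* Condition on $g_x,g_z$. With high probability their Gram matrix satisfies $\Sigma\succeq(N/4)I$, and we assume this. Both $k(x,u)$ and $k(z,u)$ are functions of

$$Y(u)=(\langle x,u\rangle,\langle z,u\rangle,|g_u|).$$

Given $|g_u|=R$, the first two coordinates of $Y(u)$ are an invertible linear image of $\xi+h(\bar u)$, where

$$h(\bar u)=\frac{\sqrt N}{\sigma^2R}\,\Sigma^{-1/2}\pi(\bar u),\qquad |h(\bar u)|\le\frac{3\sqrt N}{R\sqrt\nu}.$$

Here $\xi$ is independent of $\bar u$, and is distributed as two coordinates of a uniform point on the sphere of radius $\sqrt N$. Its density is

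$$\varphi_N(\xi)=\frac{N-2}{2\pi N}\left(1-\frac{|\xi|^2}{N}\right)_+^{(N-4)/2}.$$

The partial derivatives of $\varphi_N$ of order $J$ are bounded by $C_J(1+|\xi|)^Je^{-|\xi|^2/4}$. So $\varphi_N(\cdot-h)$ differs in $L^1$ by $O(|h|^J)$ from its Taylor polynomial in $h$ of degree $J-1$. That polynomial has the same average under $\mu_0$ and $\mu_1$, because $h$ is linear in $\pi$.

Since $\mathbb E(\sqrt N/R)^J=O(1)$, the two laws of $Y(u)$ are at total variation distance $O(\nu^{-J/2})=o(1/n)$. By maximal coupling, we can choose the pairs in Lemma 4 so that, with high probability, $Y(u_i^0)=Y(u_i^1)$ for all $i$.

*Conclusion.* On this event all eight hybrids have the same denominators. These are nonzero with high probability, since the pair denoises. Lemma 4 gives

$$\hat k_{S^0}(x,z)\to\langle\bar x,\bar z\rangle=\pm\tfrac12 .$$

But $\mu_0$ is supported on $e_4^\perp$, so the law of $\hat k_{S^0}(x,z)$ is the same for both signs. This is a contradiction. $\square$

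### A.3 Proof for Lemma 6 and necessity in Theorem 5(a)

By A.2, $n\to\infty$. Let $\mu_1$ be the law in the lemma and let $\mu_0=\delta_{e_3}$. Given $g_x$, write $\mathbb E_s$ for expectation over $g_u$ when $\langle\bar x,\bar u\rangle=s$. With $k=k(x,u)$, define

$$\psi_0(\lambda)=n\,\mathbb E_0\min(1,k/\lambda),\qquad \psi_1(\lambda)=\tfrac n2(\mathbb E_{1/2}+\mathbb E_1)\min(1,k/\lambda).$$

For either value of $\bar x$, these correspond to samples from $\mu_0$ and $\mu_1$.

Under $\mu_1$, the conditional probability that $T_S(x)=0$ is $(1-\psi_1(0+)/n)^n$. Denoising therefore forces $\psi_1(0+)\to\infty$ in probability. Fix $H\ge1$. Since $\psi_1$ is continuous and decreases to zero, with high probability there is a largest $\lambda=\lambda(g_x)$ satisfying $\psi_1(\lambda)=H$.

*Step 1: $\psi_0(\lambda)\to0$ in probability.* Suppose instead that $\mathbb P(\psi_0(\lambda)\ge\eta)\ge\eta$ along a subsequence, for some $\eta\in(0,1)$. Take independent samples $S^0,S^1$ from the two laws. For a noise vector $g$, put

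$$X(g)=T_{S^0}((a,\sigma g))=T_{S^0}((a',\sigma g)),\qquad Y(g)=T_{S^1}((a,\sigma g))+T_{S^1}((a',\sigma g)).$$

Call $g$ *balanced* if $X(g)>0$ and $Y(g)\le(8H/\eta)X(g)$.

Condition on a $g$ with $\psi_0(\lambda)\ge\eta$. The sum of $\min(1,k/\lambda)$ over $S^0$ has mean $\psi_0(\lambda)$ and variance at most $\psi_0(\lambda)$. The Paley–Zygmund inequality gives $\mathbb P(X\ge\eta\lambda/2)\ge\eta/8$.

Also, the inequality $1-e^{-y-y'}\le\min(1,y)+\min(1,y')$ gives

$$\mathbb Ee^{-Y/\lambda}\ge(1-2H/n)^n\ge e^{-3H},\qquad\text{so}\qquad \mathbb P(Y\le4H\lambda)\ge e^{-3H}-e^{-4H}.$$

By independence of the samples, a Gaussian $g$ is balanced with probability at least some $c>0$. Given the samples, $g_x$ and $g_z$ are i.i.d., so both are balanced with probability at least $c^2$.

On that event, nonnegativity gives

$$0\le T_{S_\omega}\le T_{S^0}+T_{S^1}\le(1+8H/\eta)T_{S^0}$$

at both queries, with either signal. Apply Lemma 4 with $(\bar x,\bar z)=(a,a)$ and with $(a,a')$. The number $\hat k_{S^0}(x,z)$ is the same in both cases, yet on this event it is within $o_P(1)$ of both $1$ and $\frac12$. This contradiction proves Step 1.

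*Step 2: a likelihood ratio.* Let $\gamma=\langle g_u,\theta_x\rangle$ and $Z=|g_u|^2-\gamma^2$, and assume $\tau\ge1$, which holds with high probability. The weight $k$ is a function of $(y,W)=(\gamma+s/\tau,|g_u|^2)$. The density $p_s$ of this pair is proportional to

$$e^{-W/2}\big(W-(y-s/\tau)^2\big)_+^{(N-3)/2},$$

with a constant that does not depend on $s$. For $s\in\{\frac12,1\}$ and $v=\gamma/\tau$, it follows that

$$\Lambda:=\frac{p_0}{p_s}=\left(1-\frac{2sv+s^2/\tau^2}{Z}\right)_+^{(N-3)/2}.$$

Since $\log n=O(N)$, chi-square tail bounds give a constant $C$ such that the event $\mathcal G=\{N/C\le Z\le CN\}$ has probability $1-o(1/n)$. On $\mathcal G$ we have two bounds:

- If $-2\le v<\beta$, then $\Lambda\ge(1-C(2\beta+1)/N)^{N/2}$, which is bounded away from zero.
- If $v<-2$, then $2sv+s^2/\tau^2\le v/2$, and Bernoulli's inequality gives $\Lambda\ge1+|v|/(5C)$.

Thus $f=(\beta-v)_+$ satisfies $1+f\le K\Lambda$ on $\mathcal G\cap\{f>0\}$, for a constant $K$. Consequently,

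$$n\,\mathbb E_s\big[1_{\mathcal G}\min(1,kf/\lambda)\big]\le Kn\,\mathbb E_s\big[\Lambda\min(1,k/\lambda)\big]\le K\psi_0(\lambda).$$

*Step 3: conclusion.* Steps 1 and 2 show that $\sum_ik(x,u_i)(\beta-\gamma_i/\tau)_+=o_P(\lambda)$ under $\mu_1$. Chebyshev's inequality, applied to $\sum_i\min(1,k(x,u_i)/\lambda)$, gives $T_S(x)\ge H\lambda/2$ with probability at least $1-4/H-o(1)$. Since $H$ is arbitrary, Lemma 6 follows.

As $\beta$ is arbitrary, the lemma implies

$$p_x:=\sum_iw_i(x)\gamma_i\quad\text{satisfies}\quad p_x/\sqrt\nu\to\infty\ \text{ in probability.}\tag{2}$$

On the other hand, $p_x\le\max_i\gamma_i\le2\sqrt{\log n}$ with high probability. Hence $\log n/\nu\to\infty$. $\square$

### A.4 Necessity in Theorem 5(b)

It remains to show that $N\sigma^{12}\to0$. Keep the signal law of Lemma 6, and put $G(x)=\sum_iw_i(x)g_i$. The signal part of $\hat M(x)$ has norm at most one, so denoising forces $\sigma^2\langle G(x),G(z)\rangle\le3$ with high probability. We will prove that

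$$\langle G(x),G(z)\rangle\ge p_xp_z/\sqrt N\tag{3}$$

with probability bounded away from zero. Together with (2), this gives $\sigma^2\nu/\sqrt N=\sqrt N\sigma^6\to0$, as required.

Let $\ell_x=(\sum_iw_i(x)^2)^{1/2}$. Let $\Pi$ be the projection onto $\mathrm{span}(\theta_x,\theta_z)$, and put $\xi_i=g_i-\Pi g_i$. Then $\langle G(x),G(z)\rangle=Y_1+Y_2$, where

$$Y_1=\langle\Pi G(x),\Pi G(z)\rangle,\qquad Y_2=\sum_{i,j}w_i(x)w_j(z)\langle\xi_i,\xi_j\rangle .$$

Let $\mathcal F$ be generated by $x$, $z$ and all $\bar u_i$, $\Pi g_i$, $|\xi_i|$. The weights, $p_x$, $p_z$ and $Y_1$ are $\mathcal F$-measurable. Given $\mathcal F$, the directions of the $\xi_i$ are independent and uniform. For a suitable constant $C$, the event

$$\mathcal G=\{N/C\le|\xi_i|^2\le|g_i|^2\le CN\ \text{for all }i\}\in\mathcal F$$

has high probability.

*The term $Y_2$.* Write $Y_2=\Delta+\Gamma$, where $\Delta$ contains the terms with $i=j$. Given $\mathcal F$, the variable $\Gamma$ is centered. On $\mathcal G$, nonnegativity of the weights gives

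$$\Delta\ge\frac NC\Big(\sum_iw_i(x)^2w_i(z)^2\Big)^{1/2},\qquad \|\Gamma\|_2^2\ge\frac N{C^2}\sum_{i\ne j}w_i(x)^2w_j(z)^2,$$

where norms are conditional on $\mathcal F$. Hence $\Delta+\|\Gamma\|_2\ge\sqrt N\ell_x\ell_z/C$.

We use the fact that a polynomial $P$ of degree two in Gaussian variables satisfies $\|P\|_4\le3\|P\|_2$ [7, Chapter 5]. Multiplying the directions of the $\xi_i$ by independent $\chi_{N-2}$ variables $R_i$ turns $\Gamma$ into such a polynomial $P$. Its conditional expectation given the directions is $(\mathbb ER_1)^2\Gamma$, and $\|P\|_2=\mathbb E[R_1^2]\,\|\Gamma\|_2$. Jensen's inequality and $\mathbb ER_1^2\le2(\mathbb ER_1)^2$ yield $\|\Gamma\|_4\le6\|\Gamma\|_2$.

Hölder's inequality now gives $\mathbb E[\Gamma_+\mid\mathcal F]=\|\Gamma\|_1/2\ge\|\Gamma\|_2/72$. Applying the Paley–Zygmund inequality to $\Gamma_+$, we obtain a constant $c>0$ such that

$$\mathbb P\big(Y_2\ge c\sqrt N\ell_x\ell_z\mid\mathcal F\big)\ge c\quad\text{on }\mathcal G.\tag{4}$$

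*The term $Y_1$.* Write $\Pi G(x)=p_x\theta_x+r_{xz}e$, where $e\perp\theta_x$ is a unit vector in the range of $\Pi$. Condition on the queries and on all $\bar u_i$, $\gamma_i$, $|g_i|$. The weights $w_i(x)$ are then fixed. The variables $\langle g_i,e\rangle$ are independent and centered, with variance at most $2C$ when $|g_i|^2\le CN$.

By Chebyshev's inequality there is a constant $K$ such that, given the queries,

$$|r_{xz}|\le K\ell_x\tag{5}$$

fails with probability at most $\frac1{12}+o(1)$.

Let $\rho=\langle\theta_x,\theta_z\rangle$, and suppose $p_x,p_z>0$. If (5) holds for both $(x,z)$ and $(z,x)$, then

$$Y_1\ge\rho\,p_xp_z-K(p_x\ell_z+p_z\ell_x)-K^2\ell_x\ell_z .$$

*Combining the terms.* Put $t_x=\sqrt N\ell_x/p_x$. If the event in (4) also occurs, then, since $K^2\le c\sqrt N/2$,

$$Y_1+Y_2\ge\frac{p_xp_z}{\sqrt N}\Big[\sqrt N\rho-K(t_x+t_z)+\frac c2t_xt_z\Big].$$

Let $t_0=4K/c$. The bracket is at least one provided that $\sqrt N\rho\ge2Kt_0+1$ and that $t_x,t_z$ are either both below $t_0$ or both at least $t_0$.

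To see that these conditions are met, draw three independent queries. Their three values of $\sqrt N\rho$ converge jointly to independent standard normal variables. So all three exceed $2Kt_0+1$ with probability bounded away from zero. Given the queries, all six instances of (5) hold with probability at least $\frac12-o(1)$. Among the three values of $t$, two lie on the same side of $t_0$.

By exchangeability, the pair $(x,z)$ satisfies all these conditions with probability bounded away from zero. Adding the high-probability events $\mathcal G$ and $\{p_x,p_z>0\}$ does not change this. All the conditions are $\mathcal F$-measurable, so (4) proves (3). $\square$

### A.5 Proof for Proposition 3

The variable $X=|g_u|^2/2$ has the Gamma distribution with shape $N/2$, and $q_m(u)=L_m^{(N/2)}(X)$. Averaging $f(\bar u,\sigma g_u)$ over the direction of $g_u$ gives a polynomial in $X$ of degree at most $m$, with constant term $f(\bar u,0)$.

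For $1\le j\le m$, we have $\mathbb E[X^jL_m^{(N/2)}(X)]=0$, by orthogonality with respect to the weight $X^{N/2}e^{-X}$. The identity $L_m^{(N/2)}=\sum_{j=0}^mL_j^{(N/2-1)}$ gives $\mathbb EL_m^{(N/2)}(X)=1$. This proves the first assertion.

For the second, apply the first to $(2+\langle x,u\rangle)^m$ and to the coordinates of $(2+\langle x,u\rangle)^mu$. $\square$

### A.6 Sufficiency in Theorems 2, 5 and 7

Each construction has a parameter, $m$ or $\beta$. We first hold it fixed, and show that

$$\limsup_{N\to\infty}\ \sup_\mu\ \mathbb E\min\big(1,|\hat k_S(x,z)-\langle\bar x,\bar z\rangle|\big)$$

tends to zero as the parameter grows. Letting the parameter grow sufficiently slowly with $N$ then gives a denoising pair.

We may restrict to queries with $N/2\le|g_x|^2\le2N$. All bounds below are uniform in $\mu$ and in such queries.

**Lemma 8.** *Suppose that $\mathbb E_uk(x,u)\ge c>0$, that $|M(x)|\le\nu^{O(1)}$, and that $\mathbb E_u[k(x,u)^2(1+|\phi(u)|^2)]\le V$. If $n/V$ grows faster than every power of $\nu$, then $|\hat M(x)-M(x)|\to0$ and $\hat k_S(x,z)-\langle M(x),M(z)\rangle\to0$ in probability.*

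*Proof.* By Chebyshev's inequality, $T_S(x)\ge cn/2$ with high probability. The vector $n^{-1}\sum_ik(x,u_i)(\phi(u_i)-M(x))$ is centered, with second moment at most $2V(1+|M(x)|^2)/n$. Hence $|\hat M(x)-M(x)|=O_P(\nu^{-r})$ for every $r$, which gives both claims. $\square$

**Lemma 9.** *Let $h:[0,2]\to(0,\infty)$ be strictly decreasing, and define*

$$B_\beta(\bar x)=\frac{\int h(|\bar x-\bar u|)^\beta\,\bar u\,d\mu(\bar u)}{\int h(|\bar x-\bar u|)^\beta\,d\mu(\bar u)} .$$

*As $\beta\to\infty$, we have $\sup_{\beta'\ge\beta}|B_{\beta'}(\bar x)-\bar x|\to0$ in probability, uniformly over $\mu$ on the unit ball.*

*Proof.* Partition the ball into $I$ cells of diameter at most $r<1$. With probability at least $1-I\delta$, the cell containing $\bar x$ has mass at least $\delta$. In that case the error is at most $2r+2\delta^{-1}(h(2r)/h(r))^\beta$. Choose $r$, then $\delta$, then $\beta$. $\square$

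**Theorem 2.** Use the kernel (1). By Proposition 3, $\mathbb E_uk\ge1$ and $M(x)=(B_m(\bar x),0)$, with $h(r)=3-r^2/2$. For fixed $m$, the kernel is a polynomial in $g_u$ of bounded degree with coefficients $\nu^{O(1)}$. Hence $V=\nu^{O(1)}$, and Lemmas 8 and 9 apply. $\square$

In the remaining constructions, $B_\beta$ is defined with $h(r)=e^{-r^2/2}$.

**Theorem 5(a).** Let $\beta_x=\beta\sqrt N/|g_x|\in[\beta/2,2\beta]$, and take

$$k(x,u)=e^{\beta_x\langle x,u\rangle-\beta^2\nu/2},\qquad \phi(u)=q(u)\,u,\qquad q(u)=1+\frac{N+\beta^2\nu-|g_u|^2}{2}.$$

Both kernels are invariant, because $|g_x|^2=(|x|^2-1)/\sigma^2$, and likewise for $u$.

The weight $k$ equals $e^{\beta_x\langle\bar x,\bar u\rangle}$ times the density of $\mathcal N(b,I)$ with respect to $\mathcal N(0,I)$, evaluated at $g_u$, where $b=\beta\sqrt\nu\,\theta_x$. Under $\mathcal N(b,I)$ we have $\mathbb Eq=1$, and Gaussian integration by parts gives

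$$\mathbb E[q\,g_u]=b+\mathbb E\nabla_{g_u}q=b-b=0 .$$

Thus $M(x)=(B_{\beta_x}(\bar x),0)$ and $\mathbb E_uk\ge e^{-2\beta}$. The square of the density ratio is $e^{\beta^2\nu}$ times the density ratio of $\mathcal N(2b,I)$, so $V=e^{O(\nu)}$. Lemmas 8 and 9 apply. $\square$

**Theorem 5(b), on the sphere and on the ball.** Define

$$k_t(x,u)=(1+t\sigma^2)^{N/2}\exp\left(-\frac{t|x-u|^2}{2}+\frac{t|x|^2}{2(1+t\sigma^2)}\right).$$

For $t>0$, this is a Gaussian kernel times a function of $x$, which cancels on normalization. Completing the square gives

$$\mathbb E[k_t\mid x,\bar u]=\kappa_t:=\exp\left(-\frac{t|\bar x-\bar u|^2}{2}+\frac{t|\bar x|^2}{2(1+t\sigma^2)}\right),\qquad \mathbb E[k_t\,g_u\mid x,\bar u]=\frac{t\sigma^2\kappa_t}{1+t\sigma^2}\,g_x .\tag{6}$$

Take $k=k_\beta$. Then $\kappa_\beta\in[e^{-2\beta},e^{\beta/2}]$, and

$$M(x)=\Big(B_\beta(\bar x),\ \frac{\beta\sigma^3}{1+\beta\sigma^2}\,g_x\Big).$$

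The noise therefore contributes $O_P(\sigma^6\sqrt N)=o_P(1)$ to $\langle M(x),M(z)\rangle$.

With $b=\beta\sigma^2$, the same Gaussian integral gives

$$\frac{\mathbb E[k_\beta^2\mid x,\bar u]}{\kappa_\beta^2}=\left(\frac{(1+b)^2}{1+2b}\right)^{N/2}\exp\left(\frac{b^2|g_x|^2}{(1+b)(1+2b)}\right)\le e^{3\beta^2\nu}.$$

After reweighting by $k_\beta^2$, the vector $g_u$ is Gaussian, with mean of norm at most $|g_x|$ and covariance at most $I$. Hence $V=e^{O(\nu)}$, and Lemmas 8 and 9 apply. $\square$

**Theorem 7.** The lower bounds are inherited from the sphere, and the preceding construction covers nonnegative kernels on the ball. For the signed case, take

$$k(x,u)=\sum_{j=0}^m\frac{\beta^j}{j!}\,\partial_t^jk_t(x,u)\Big|_{t=0}.$$

For fixed $m$ and $\beta$, this is a fixed polynomial in $N$, $\sigma^2$, $|x|^2$ and $|x-u|^2$. Hence $V=\nu^{O(1)}$.

By dominated convergence, (6) may be differentiated in $t$ at zero. Since $\sigma\to0$, we obtain, uniformly,

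$$\mathbb E[k\mid x,\bar u]=\sum_{j=0}^m\frac{(\beta y)^j}{j!}+o(1),\qquad y=\frac{|\bar x|^2-|\bar x-\bar u|^2}{2}\in[-2,\tfrac12].$$

Likewise, $\mathbb E[k\,g_u\mid x,\bar u]$ is $g_x$ times a scalar of size $O(\sigma^2)$.

Given $\beta\ge4$, choose $m$ so that the sum above approximates $e^{\beta y}$ on $[-2,\frac12]$ with relative error at most $1/\beta$. Then $\mathbb E_uk$ is bounded away from zero, and the signal part of $M(x)$ lies within $O(1/\beta)+o(1)$ of $B_\beta(\bar x)$. The noise again contributes $O_P(\sigma^6\sqrt N)=o_P(1)$ to $\langle M(x),M(z)\rangle$. Lemmas 8 and 9 complete the proof. $\square$
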